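# Exponential Hedging at the Critical Exponent: Duality Gaps and Sharp Novikov Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The duality between exponential hedging and entropy-penalized pricing is usually proved for claims $B$ with an exponential moment of order larger than the risk aversion $\alpha$. We determine what happens at order $\alpha$, for claims bounded from below and locally bounded prices admitting an equivalent local martingale measure with finite entropy. Strategies whose gains are martingales under all finite-entropy martingale measures still give the dual value. Bounded strategies need not: for every such distribution of $B$ with an exponential moment of order $\alpha$ and of no higher order, we construct markets with one continuous asset and arbitrarily large duality gaps. For the claim dual to the minimal martingale measure, we give two exact integral tests for the correction $\phi$ in the condition $E[\exp(\frac12K_T+\phi(K_T))]<\infty$. Here $K$ is the mean-variance tradeoff, and $\phi\ge0$ is continuous and nondecreasing with $\phi(t)/\sqrt t$ of finite variation at infinity. In particular, $\phi(t)=c\sqrt t$ guarantees finite entropy of the minimal martingale measure, and the duality, in all continuous markets if and only if $c>1$.

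**Key words:** exponential utility, relative entropy, duality gap, minimal martingale measure, Novikov's condition, square root boundary

**MSC 2020 Classification Numbers:** 91G20, 60G44, 60G40

## 0. Introduction

The duality theory for exponential hedging assumes slightly more integrability than the problem itself calls for. In this paper, we determine what the excess is needed for and how much of it is needed. Let $X$ be a locally bounded price process admitting an equivalent local martingale measure with finite entropy. Write $G(\vartheta)=\int\vartheta\,dX$, and let $B$ be a claim bounded from below. Delbaen/Grandits/Rheinländer/Samperi/Schweizer/Stricker (2002), called DGRSSS below, prove that

$$\log\inf_{\vartheta\in\Theta}E\big[e^{\alpha(B-G_T(\vartheta))}\big]=\sup_Q\big(\alpha E_Q[B]-H(Q|P)\big),\tag{0.1}$$

where $Q$ runs through the local martingale measures with finite entropy. Their main point is that three different spaces $\Theta$ give the same value. Kabanov/Stricker (2002) showed that this requires no reverse Hölder inequality.

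Both sides of (0.1) are finite as soon as $E[e^{\alpha B}]<\infty$, and DGRSSS single this out as the natural hypothesis. Their theorems, however, assume that

$$E\big[e^{(\alpha+\varepsilon)B}\big]<\infty\qquad\text{for some }\varepsilon>0.\tag{0.2}$$

Our first contribution is to show that (0.2) cannot be weakened for any distribution of $B$. If only $E[e^{\alpha B}]<\infty$ is assumed, (0.1) remains true for one of the three spaces. For the other two, every distribution that violates (0.2) occurs in a counterexample with one continuous asset and an arbitrarily large gap.

Our second contribution concerns the main application in DGRSSS. There $X$ is continuous, $\alpha B=\frac12K_T$ for the mean-variance tradeoff $K$, and the dual solution is the minimal martingale measure $\widehat P$. The natural hypothesis is now Novikov's condition. Because the claim is tied to the market, (0.2) can be weakened here. We consider

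$$E\big[\exp\big(\tfrac12K_T+\phi(K_T)\big)\big]<\infty\tag{0.3}$$

for functions $\phi$ that are regular in the sense of section 1, and find two different thresholds.

- Finite entropy of $\widehat P$ and the duality are guaranteed exactly when an integral test built from an Ornstein-Uhlenbeck eigenvalue converges. For $\phi(t)=c\sqrt t$, this means $c>1$. For $\phi(t)=\sqrt t\,(1+b/\log t)$, it means $b>1+\sqrt e\int_1^\infty e^{-x^2/2}dx\approx1.656$.
- Optimality of the explicit hedge associated with $\widehat P$, in the space $\Theta_1$ defined below, is guaranteed exactly when $\int^\infty\phi(t)\,t^{-3/2}dt=\infty$.

The first test is also an exact Novikov-type criterion for a continuous exponential martingale to lie in $\mathcal H^1$.

Section 1 states the results and compares them with earlier work. Section 2 identifies the two values that appear at the critical exponent. Section 3 builds a market in which they differ, and section 4 treats the minimal martingale measure.

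## 1. The main results

A *market* consists of a filtered probability space $(\Omega,\mathcal F,\mathbb F,P)$ with the usual conditions, a horizon $T\in(0,\infty]$ with $\mathcal F=\mathcal F_T$, and an $\mathbb R^d$-valued semimartingale $X$. Processes in a market are indexed by $[0,T]$, so its martingales are uniformly integrable. Our examples have $T=\infty$; a deterministic time change makes the horizon finite. Replacing $(B,\vartheta)$ by $(\alpha B,\alpha\vartheta)$, **we take $\alpha=1$ from now on.**

Let $\mathbb P_a$ and $\mathbb P_e$ be the sets of absolutely continuous and of equivalent local martingale measures for $X$. For $R\approx P$, put $\mathbb P_f(R):=\{Q\in\mathbb P_a\mid H(Q|R)<\infty\}$. Our basic assumptions are

$$X\text{ is locally bounded},\tag{1.1}$$
$$\mathbb P_f(P)\cap\mathbb P_e\ne\emptyset,\tag{1.2}$$
$$B\text{ is bounded from below and }z:=E[e^B]<\infty.\tag{1.3}$$

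We repeatedly use the entropy inequality

$$E_Q[f]\le H(Q|R)+\log E_R[e^f]\qquad\text{for }f\text{ bounded from below or in }L^1(Q).\tag{1.4}$$

Define $P_B$ by $dP_B/dP=e^B/z$. For $Q\in\mathbb P_f(P)$, (1.4) gives

$$E_Q[B]<\infty\qquad\text{and}\qquad H(Q|P_B)=H(Q|P)-E_Q[B]+\log z.\tag{1.5}$$

Hence $\mathbb P_f(P)\subseteq\mathbb P_f(P_B)$. Under (0.2) the two sets are equal, by (1.4) with $R=P_B$ and $f=\varepsilon B$.

Let $Q^{E,B}$ minimize $H(\cdot|P_B)$ over $\mathbb P_f(P_B)$. The three spaces of DGRSSS are

$$\begin{aligned}
\Theta_1&:=\{\vartheta\in L(X)\mid e^{B-G_T(\vartheta)}\in L^1(P),\ G(\vartheta)\text{ is a }Q^{E,B}\text{-martingale}\},\\
\Theta_2&:=\{\vartheta\in L(X)\mid e^{B-G_T(\vartheta)}\in L^1(P),\ G(\vartheta)\text{ is a }Q\text{-martingale for all }Q\in\mathbb P_f(P)\},\\
\Theta_3&:=\{\vartheta\in L(X)\mid G(\vartheta)\text{ is uniformly bounded}\}.
\end{aligned}$$

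Without (0.2), one has to choose a set of measures in $\Theta_2$. Using $\mathbb P_f(P_B)$ would give a space between $\Theta_3$ and $\Theta_1$ with the same value as both. We compare

$$u_i(B):=\log\inf_{\vartheta\in\Theta_i}E\big[e^{B-G_T(\vartheta)}\big]\qquad\text{and}\qquad v(B):=\sup_{Q\in\mathbb P_f(P)}\big(E_Q[B]-H(Q|P)\big),$$

and omit $B$ when it is clear. The duality (0.1) says that $u_i=v$.

**Theorem 1.** *Assume (1.1)–(1.3). Then*

$$u_2=v=\lim_{n\to\infty}u_3(B\wedge n)\ \le\ u_1=u_3=\log z-H(Q^{E,B}|P_B).\tag{1.6}$$

Only the identity $u_2=v$ requires a new argument. Under (0.2), the inequality in (1.6) is an equality. The next result is the converse.

**Theorem 2.** *Let $\mu$ be a distribution on $\mathbb R$ whose support is bounded from below. Suppose that $\int e^x\mu(dx)<\infty$ and $\int e^{(1+\varepsilon)x}\mu(dx)=\infty$ for all $\varepsilon>0$. For every $\ell>0$, there exist a market with $d=1$ and continuous $X$ satisfying (1.2), and a claim $B$ with distribution $\mu$ under $P$, such that*

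$$u_1=u_3\ge v+\ell.$$

In these markets, the utility indifference price $u_3(B)-u_3(0)$ is finite. Yet it exceeds the limit of the prices of $B\wedge n$ by at least $\ell$.

Now let $X$ be continuous with $\mathbb P_e\neq\emptyset$. Then $X=X_0+M+\int d\langle M\rangle\lambda$ for a local $P$-martingale $M$. We put

$$K:=\int\lambda^{\rm tr}d\langle M\rangle\lambda,\qquad N:=G(\lambda),\qquad\widehat Z:=\mathcal E\Big(-\int\lambda\,dM\Big)=e^{-N+K/2},\qquad B:=\tfrac12K_T.$$

If $\phi\ge0$, then (0.3) implies Novikov's condition, and $d\widehat P/dP=\widehat Z_T$ defines $\widehat P\in\mathbb P_e$. Theorem 10 of DGRSSS gives $u_1=v$, with $\widehat P$ attaining $v$, when $\phi(t)=\varepsilon t$.

**Definition.** A function $\phi:[0,\infty)\to[0,\infty)$ is *regular* if it is continuous and nondecreasing and $\phi(t)/\sqrt t$ has finite variation on $[1,\infty)$. With $\gamma$ the standard normal distribution, set

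$$\beta(c):=\inf\Big\{\tfrac12\int (f')^2d\gamma\ \Big|\ f\in C_c^\infty\big((c,\infty)\big),\ \int f^2d\gamma=1\Big\},$$

$$\pi(t):=\exp\Big(-\int_1^t\beta\Big(\frac{\phi(s)}{\sqrt s}\Big)\frac{ds}s\Big).$$

We shall see that $\beta$ is analytic and strictly increasing on $[0,\infty)$, with $\beta(0)=\frac12$ and $\beta(1)=1$.

**Theorem 3.** *Let $\phi$ be regular and $B=\frac12K_T$.*

*a) Suppose that $\int_1^\infty\pi(t)\,dt<\infty$. In every continuous market with $\mathbb P_e\ne\emptyset$ and (0.3), we have $H(\widehat P|P)<\infty$ and $u_1=u_2=u_3=v=0$, and $\widehat P$ attains $v$.*

*b) Suppose that $\int_1^\infty\pi(t)\,dt=\infty$. For every $\ell>0$, there is a continuous market with $d=1$ satisfying (1.2) and (0.3) in which $H(\widehat P|P)=\infty$ and $u_1=u_3\ge v+\ell$.*

**Theorem 4.** *Let $\phi$ be regular and $B=\frac12K_T$.*

*a) Suppose that $\int_1^\infty\phi(t)\,t^{-3/2}dt=\infty$. In every continuous market with $\mathbb P_e\ne\emptyset$ and (0.3), we have $\widehat P=Q^{E,B}$ and $u_1=u_3=0$, and $\lambda$ is optimal in $\Theta_1$.*

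*b) Suppose that the integral is finite. Then there is a continuous market with $d=1$ satisfying (1.2) and (0.3) in which $\widehat P\ne Q^{E,B}$ and $\lambda\notin\Theta_1$.*

**Remark.** We indicate how these results relate to earlier work. Numbers of results in DGRSSS refer to the version of 20.10.2001.

Becherer (2003) relaxes the lower bound on $B$ and keeps (0.2). Biagini/Frittelli/Grasselli (2011) allow general utilities and semimartingales under the analogue of (0.2). They motivate that condition by an example with a non-exponential utility. Bartl (2019) needs no integrability of the claim, but works with finitely many trading dates and all predictable strategies.

Biagini/Černý (2020) prove a Fenchel duality for a weak closure of the attainable claims, which is close in spirit to $u_2=v$. They also exhibit a duality gap, built from countably many unbounded traded payoffs. Biagini/Frittelli (2004) find a gap between two superreplication prices of unbounded claims. Our construction uses gains that are a martingale under some martingale measures and not under others, an idea we take from Delbaen/Schachermayer (1998) and Schachermayer (2003).

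The entropy characterization of $\widehat P$ used by DGRSSS is from Schweizer (1995). Regarding $H(\widehat P|P)<\infty$, DGRSSS note that $\phi=0$ is insufficient by Example 3.1 of Kazamaki (1994), while $\phi(t)=\varepsilon t$ is sufficient by Yan (1980). We know of no earlier result locating the threshold. Cherny/Shiryaev (2001) and Ruf (2013) *subtract* a correction in Novikov's condition, but their conclusion is uniform integrability.

Power tails for exit times from square root boundaries go back to Breiman (1967) and Shepp (1967). Lemma 8 below is an estimate of the type in Uchiyama (1980), and Lemma 9 is essentially in Novikov (1996). We prove both for completeness. The new analytic step is Lemma 7, which gets the same tail from a moment condition instead of a pathwise barrier.

## 2. Separating the two values

We use the following published results, for locally bounded $X$.

**(A)** *(Frittelli (2000), Grandits/Rheinländer (2002), Kabanov/Stricker (2002).)* Let $R\approx P$ with $\mathbb P_f(R)\cap\mathbb P_e\neq\emptyset$. Then $H(\cdot|R)$ has a unique minimizer $Q^R$ in $\mathbb P_f(R)$. It satisfies

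$$\frac{dQ^R}{dR}=\exp\big(H(Q^R|R)-G_T(\vartheta^R)\big),$$

where $G(\vartheta^R)$ is a martingale under every $Q\in\mathbb P_f(R)$. Moreover, $\inf_{\vartheta\in\Theta_3}E_R[e^{-G_T(\vartheta)}]=e^{-H(Q^R|R)}$.

**(B)** *(Ansel/Stricker (1994).)* If $Q\in\mathbb P_a$ and $G(\vartheta)\ge-w$ for some $w\in L^1(Q)$, then $G(\vartheta)$ is a local $Q$-martingale and a $Q$-supermartingale.

**(C)** *(Delbaen/Schachermayer (1999), Theorem D.)* Let $Q\in\mathbb P_e$, $w\in L^1(Q)$ and $G(\vartheta^n)\ge-w$ for all $n$. Then there are $\tilde\vartheta^n\in{\rm conv}(\vartheta^n,\vartheta^{n+1},\dots)$ and $\psi\in L(X)$ such that $G_T(\tilde\vartheta^n)$ converges a.s., $G(\psi)\ge-w$ and $G_T(\psi)\ge\lim_nG_T(\tilde\vartheta^n)$.

To obtain this form of (C), map $[0,T]$ onto $[0,1]$ and keep all processes constant afterwards.

**Proof of Theorem 1.** 1) By (A) with $R=P_B$, we have $u_3=\log z-H(Q^{E,B}|P_B)$. Clearly $u_1\le u_3$, and (1.4) with $Q=Q^{E,B}$, $R=P_B$ and $f=-G_T(\vartheta)$ gives $u_1\ge u_3$. Similarly, (1.4) gives $u_2\ge v$, and (1.5) gives $v\le u_3$.

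2) We may assume $B\ge0$. For $n\ge0$, put $B_n:=B\wedge n$ and $v_n:=v(B_n)$. Then $v_n\uparrow v$ by monotone convergence. Since $\mathbb P_f(P_{B_n})=\mathbb P_f(P)$, (A) yields $v_n=u_3(B_n)$ and measures $Q_n\in\mathbb P_f(P)\cap\mathbb P_e$ with

$$\frac{dQ_n}{dP}=\exp(B_n-G^n_T-v_n).$$

Here $G^n$ is a gains process that is a martingale under every $Q\in\mathbb P_f(P)$. For such $Q$,

$$H(Q|Q_n)=H(Q|P)-E_Q[B_n]+v_n<\infty.\tag{2.1}$$

In particular, $H(Q_m|Q_n)\le v_n-v_m$ for $m\le n$. As in Csiszár (1975), Pinsker's inequality shows that $D^n:=dQ_n/dQ_0$ is Cauchy in $L^1(Q_0)$. We pass to a subsequence along which $D:=\sup_nD^n\in L^1(Q_0)$.

3) Put $D^*:=\sup_tE_{Q_0}[D|\mathcal F_t]$. Jensen's inequality gives

$$D^*\ge E_{Q_0}[D^n|\mathcal F_t]\ge\exp\big(-(G^n_t-G^0_t)-v+v_0\big).$$

So $G^n-G^0\ge-w$ with $w:=v-v_0+\log^+D^*$. Doob's weak-type inequality implies $E_{Q_0}[e^{w/2}]<\infty$. By (2.1) and (1.4), $w\in L^1(Q)$ for every $Q\in\mathbb P_f(P)$.

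Apply (C) to $G^n-G^0$, and put $G:=G^0+G(\psi)$. Every convex combination $\tilde G$ of the $G^j$, $j\ge n$, satisfies $E[e^{B_n-\tilde G_T}]\le e^v$. Hence Fatou's lemma yields $E[e^{B-G_T}]\le e^v$.

4) Let $\tau_k:=\inf\{t\mid G_t>k\}\wedge T$ and $Q\in\mathbb P_f(P)$. By (B), $G$ is a local $Q$-martingale and a $Q$-supermartingale, so $G_{\tau_k}\in L^1(Q)$. The bounds

$$G^0_{t\wedge\tau_k}-w\le G_{t\wedge\tau_k}\le k+G_{\tau_k}^+$$

show that $G^{\tau_k}$ is of class (D), hence a $Q$-martingale. Moreover, $E[e^{B-G_{\tau_k}}]\le e^v+ze^{-k}$. The stopped strategy is therefore in $\Theta_2$, and $k\to\infty$ gives $u_2\le v$. **q.e.d.**

## 3. Proof of Theorem 2

All our duality gaps come from one construction. A short position in a nonnegative local martingale $Y$ makes a sure profit if $Y$ eventually reaches $0$. We allow the market to close before that happens. One martingale measure $Q^*$ makes early closure very unlikely. The claim is then chosen so that every measure in $\mathbb P_f(P)$ must give early closure enough weight to make $Y$ a true martingale.

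Let $W$ be the coordinate process under Wiener measure $\mathbb W$, with augmented filtration $(\mathcal W_t)$. Fix a finite stopping time $\rho>0$ and integer-valued stopping times $0=\sigma_0<\sigma_1<\dots$. Put $A_k:=\{\rho>\sigma_k\}$ and assume that

$$p_k:=\mathbb W[A_k|\mathcal W_{\sigma_{k-1}}]>0\qquad\text{on }A_{k-1}.\tag{3.1}$$

Define $h_0:=1$, and $h_k:=(p_1\cdots p_k)^{-1}$ on $A_k$, $h_k:=0$ elsewhere. This is a $(\mathcal W_{\sigma_k})$-martingale with $h_k\ge1$ on $A_k$. By Itô's representation theorem, there is a process $Y=1+\int\psi\,dW\ge0$ with $Y_{t\wedge\sigma_k}=E_{\mathbb W}[h_k|\mathcal W_t]$. It satisfies $Y_\rho=0$.

Adjoin a coordinate $\nu\in\{1,2,\dots,\infty\}$. Let $q=(q_k)_{k\ge1}$ be any sequence of $(0,1)$-valued random variables with $q_k$ being $\mathcal W_{\sigma_k}$-measurable. Define $Q^q$ by requiring that $W$ has law $\mathbb W$ and

$$Q^q[\nu=k\,|\,W]=I_{A_k}\,q_k\prod_{j<k}(1-q_j),\qquad k<\infty.$$

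Only finitely many $A_k$ occur, so all $Q^q$ are equivalent. With $\sigma_\infty:=\infty$, put

$$\tau:=\rho\wedge\sigma_\nu,\qquad X:=W^\tau.$$

Let $\mathbb F$ be the usual augmentation of the filtration generated by $W$ and $I_{\{\sigma_\nu\le t\}}$. The densities between the $Q^q$ are $\mathcal F_\tau$-measurable.

One can realize $\nu$ as the first $k$ such that $A_k$ occurs and $\xi_k<q_k$, with uniform variables $\xi_k$ independent of each other and of $W$. So $W$ is an $\mathbb F$-Brownian motion under each $Q^q$. The measure $P$ will be chosen equivalent to the $Q^q$, and then all $Q^q$ are in $\mathbb P_e$. Finally, fix $L\ge1$ and let

$$Q^*:=Q^{q^*},\qquad q_k^*:=2^{-k}e^{-Lh_k}.$$

**Lemma 5.** *a) $E_{Q^*}[e^{LY_\tau}]\le2$.*

*b) If $Q\in\mathbb P_a$ and $f\ge0$ is $\mathcal W_{\rho\wedge\sigma_{k+1}}$-measurable, then*

$$E_Q[f;\,\tau>\sigma_k]=E_Q\big[E_{\mathbb W}[f|\mathcal W_{\sigma_k}];\,\tau>\sigma_k\big].$$

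*c) If $Q\in\mathbb P_a$ and $E_Q[h_k;\,\tau>\sigma_k]\to0$, then $Y^\tau$ is a $Q$-martingale.*

*d) Given finite $\mathcal W_{\sigma_k}$-measurable $\kappa_k\ge0$, $k\ge0$, there is $Q^\circ=Q^q$ with $H(Q^\circ|Q^*)<\infty$ and $\sum_kE_{Q^\circ}[\kappa_k;\,\tau>\sigma_k]<\infty$.*

**Proof.** a) We have $Y_\tau=0$ on $\{\nu=\infty\}$ and $Y_\tau=h_k$ on $\{\nu=k\}$. Moreover, $E_{Q^*}[e^{Lh_k};\nu=k]\le2^{-k}$.

b) By monotone convergence, we may take $f$ bounded. The martingale $m_t:=E_{\mathbb W}[f|\mathcal W_t]$ is an integral of $W$ and is constant after $\rho\wedge\sigma_{k+1}$. On $\{\tau>\sigma_k\}$, we have $\tau\ge\rho\wedge\sigma_{k+1}$. Thus $I_{\{\tau>\sigma_k\}}(m_t-m_{t\wedge\sigma_k})$ is a bounded integral of $X$ and has $Q$-expectation zero.

c) On $\{\tau>\sigma_k\}$, we have $Y_{\tau\wedge\sigma_{k+1}}=h_{k+1}$. So b) with $f=h_{k+1}$ gives $E_Q[Y_{\tau\wedge\sigma_k}]=1$ for all $k$, by induction. Hence

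$$E_Q[Y_\tau;\,\tau\le\sigma_k]=1-E_Q[h_k;\,\tau>\sigma_k]\longrightarrow1.$$

The nonnegative local martingale $Y^\tau$ thus has terminal expectation $1$.

d) Take $1-q_k:=1/(2+2\kappa_k)$. Then $E_{Q^\circ}[\kappa_k;\tau>\sigma_k]\le2^{-k}$ for $k\ge1$, and $\kappa_0$ is constant. Since $1-q_j\le\frac12\le1-q_j^*$, the density $dQ^\circ/dQ^*$ is at most $1/q_k^*$ on $\{\nu=k\}$ and at most $1$ on $\{\nu=\infty\}$. Therefore

$$H(Q^\circ|Q^*)\le\sum_{k\ge1}2^{1-k}E_{\mathbb W}[k\log2+Lh_k]<\infty.$$

**q.e.d.**

**Proof of Theorem 2.** 1) Put $z:=\int e^x\mu(dx)$ and $\tilde\mu(dx):=z^{-1}e^x\mu(dx)$. This distribution has no positive exponential moment, so $\limsup_{b\to\infty}b^{-1}\log\tilde\mu[b,\infty)=0$. For $k\ge0$, we can thus choose $b_k\ge2^{k+2}$ with

$$t_k:=\tilde\mu[b_k,\infty)\ge\exp(-2^{-k-1}b_k).$$

Take $\sigma_k:=k$ and $\rho:=\min\{k\ge1\mid W_k>W_{k-1}\}$, so that $h_k=2^kI_{A_k}$. Choose $\delta_k$ with $\gamma((0,\delta_k))=2^k/b_k$. The events

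$$F_k:=\{\tau>k,\ 0<W_{k+1}-W_k<\delta_k\}\subseteq\{\tau=k+1\}$$

are disjoint and in $\mathcal F_\tau$. Let $F_\infty$ be the complement of their union. By Lemma 5 b),

$$b_k\,Q[F_k]=2^kQ[\tau>k]=E_Q[h_k;\,\tau>k]\qquad\text{for all }Q\in\mathbb P_a.\tag{3.2}$$

In particular, $s_k:=Q^*[F_k]\le1/b_k$ and $\sum_ks_k\le\frac12$.

2) Define $R$ by $dR/dQ^*:=t_k$ on $F_k$, and by the normalizing constant on $F_\infty$. That constant lies in $[1,2]$. Hence

$$\frac{dR}{dQ^*}\le2,\qquad H(Q^*|R)\le\sum_{k\ge0}s_k\log\frac1{t_k}\le1.\tag{3.3}$$

Under $R$, the increment $W_{\tau+1}-W_\tau$ is standard normal and independent of $\mathcal F_\tau$. On each $F_k$, $k\le\infty$, we let $B$ be a function of this increment. We choose it so that the conditional $R$-law of $B$ is

- $\tilde\mu(\,\cdot\,|[b_k,\infty))$ on $F_k$, $k<\infty$;
- proportional to $\tilde\mu-\sum_ks_k\,\tilde\mu|_{[b_k,\infty)}$ on $F_\infty$.

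The last measure is nonnegative and has mass $R[F_\infty]$, so $B$ has law $\tilde\mu$ under $R$. Define $P$ by $dP/dR:=ze^{-B}$. Then $B$ has law $\mu$ under $P$, and $P_B=R$.

3) To verify (1.2), note that the density of $P$ with respect to $Q^*$ on $\mathcal F_\tau$ is a positive constant $\eta_k$ on each $F_k$, $k\le\infty$. Take $Q^\circ$ from Lemma 5 d) with $\kappa_k:=|\log\eta_k|$, and set $dQ/dP:=\eta_k^{-1}\,dQ^\circ/dQ^*$ on $F_k$. Then $Q=Q^\circ$ on $\mathcal F_\tau$. Since $X$ is stopped at $\tau$, we get $Q\in\mathbb P_e$. Moreover,

$$H(Q|P)\le H(Q^\circ|Q^*)+|\log\eta_\infty|+\sum_{k\ge0}\kappa_k\,Q^\circ[\tau>k]<\infty.$$

4) Theorem 1 and (3.3) give $u_1=u_3\ge\log z-1$. On the other hand, each $Q\in\mathbb P_f(P)$ has

$$\sum_kb_kQ[F_k]\le E_Q[B^+]<\infty.$$

By (3.2) and Lemma 5 c), the gains process $G:=L(1-Y^\tau)$ is a martingale under all these $Q$. By (3.3) and Lemma 5 a),

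$$E[e^{B-G_T}]=ze^{-L}E_R[e^{LY_\tau}]\le4ze^{-L}.$$

Hence $u_3-v=u_3-u_2\ge L-1-\log4$, and $L$ is arbitrary. **q.e.d.**

## 4. The minimal martingale measure

Throughout this section, $\phi$ is regular.

### 4.1. Brownian motion below a moving boundary

For a Brownian motion $W$ and $u\ge0$, put

$$U_u:=-e^{-u/2}W_{e^u},\qquad g(u):=e^{-u/2}\phi(e^u).$$

Then $U$ is a stationary Ornstein-Uhlenbeck process with law $\gamma$ and generator $\frac12(\partial^2-x\partial)$. The function $g$ has finite variation, and

$$W_{e^u}+\phi(e^u)=e^{u/2}\big(g(u)-U_u\big),\qquad\pi(e^u)=\exp\Big(-\int_0^u\beta(g(r))\,dr\Big).\tag{4.1}$$

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\gamma)$. The killed transition operator

$$(J_cf)(x):=E\big[f(U_1);\ U_u>c\text{ for all }u\in[0,1]\ \big|\ U_0=x\big]$$

is self-adjoint on $L^2(\gamma)$ with norm $e^{-\beta(c)}$. It has a unit eigenfunction $f_c$ for the eigenvalue $e^{-\beta(c)}$, which is continuous, positive on $(c,\infty)$ and zero elsewhere.

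**Lemma 6.** *The function $\beta$ is real analytic, and $c\mapsto f_c\in L^2(\gamma)$ is locally Lipschitz. Moreover, $\beta(0)=\frac12$, $\beta(1)=1$ and $\beta'(c)=\frac14\int xf_c^2\,d\gamma$.*

**Proof.** Multiply by the square root of the normal density and substitute $x=c+y$. This turns the negative Dirichlet generator into

$$-\tfrac12\partial_y^2+\tfrac18(y+c)^2-\tfrac14\qquad\text{on }L^2(0,\infty),$$

again with a Dirichlet condition. This is a holomorphic family of type (A) with compact resolvent and simple lowest eigenvalue. So $\beta(c)$ and the normalized ground state $e_c$ are analytic in $c$; see Kato (1976), Chapter VII. The first-order perturbation formula gives $\beta'$.

Extended by zero, $e_c$ lies in $H^1(\mathbb R)$ with $\int(\partial_ye_c)^2dy\le2\beta(c)+\frac12$. Undoing the shift therefore preserves the local Lipschitz property. Finally, $x$ and $x^2-1$ are positive Dirichlet eigenfunctions on $(0,\infty)$ and $(1,\infty)$, with eigenvalues $\frac12$ and $1$. **q.e.d.**

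Since $g$ is bounded, the values of $\pi$ on $[e^n,e^{n+1}]$ are comparable, uniformly in $n$. Also, $\int_1^\infty\phi(t)t^{-3/2}dt=\int_0^\infty g(u)\,du$ and $\beta(g)\le\frac12+Cg$. Thus

$$\int_1^\infty\phi(t)\,t^{-3/2}dt<\infty\quad\Longrightarrow\quad\inf_{t\ge1}\sqrt t\,\pi(t)>0\quad\Longrightarrow\quad\int_1^\infty\pi(t)\,dt=\infty.\tag{4.2}$$

**Lemma 7.** *Let $W$ be a Brownian motion in a filtration $(\mathcal G_t)$ and $\tau$ a stopping time with*

$$P\Big[\sup_{s\le\tau}\big(W_s+\phi(s)\big)\ge y\Big]\le C_0e^{-y}\qquad\text{for all }y>0.$$

*Then $P[\tau\ge t]\le C\pi(t)$ for $t\ge1$, where $C$ depends only on $C_0$ and $\phi$.*

**Proof.** For $k\ge0$, set

$$c_k:=\min_{[k,k+1]}g-e^{-k/4},\qquad\Gamma_k:=\{U>c_k\text{ on }[k,k+1]\},\qquad\Delta_k:=\{\tau\ge e^{k+1}\}\setminus\Gamma_k.$$

Then $\Delta_k\in\mathcal G_{e^{k+1}}$. On $\Delta_k$, (4.1) shows that $W_s+\phi(s)\ge e^{k/4}$ for some $s\le\tau$. So $P[\Delta_k]\le C_0\exp(-e^{k/4})$.

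Put $\Delta_{-1}:=\Omega$. Splitting according to the last $k<n$ for which $\Gamma_k$ fails gives

$$\{\tau\ge e^n\}\subseteq\bigcup_{k=-1}^{n-1}\big(\Delta_k\cap\Gamma_{k+1}\cap\dots\cap\Gamma_{n-1}\big).$$

By the Markov property, the $k$-th event has probability $E[I_{\Delta_k}(J_{c_{k+1}}\cdots J_{c_{n-1}}1)(U_{k+1})]$. Since $U_{k+1}$ has law $\gamma$, the Cauchy-Schwarz inequality yields

$$P[\tau\ge e^n]\le\sum_{k=-1}^{n-1}P[\Delta_k]^{1/2}\exp\Big(-\sum_{j=k+1}^{n-1}\beta(c_j)\Big)\le C\exp\Big(-\sum_{j=0}^{n-1}\beta(c_j)\Big).$$

The last step uses that $\beta(c_j)$ is bounded while $P[\Delta_k]$ decays faster than any exponential. Because $g$ has finite variation and $\beta$ is locally Lipschitz,

$$\sum_j\Big|\beta(c_j)-\int_j^{j+1}\beta(g(u))\,du\Big|<\infty.$$

The assertion now follows from (4.1). **q.e.d.**

The bound is attained, up to a constant, by the finite stopping time

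$$\rho:=\inf\{t\ge0\mid W_t+\phi(t)=a\},\qquad a:=\phi(0)+1.\tag{4.3}$$

**Lemma 8.** *For every $s\ge0$, we have a.s. on $\{\rho>s\}$*

$$\liminf_{n\to\infty}\ \frac{\mathbb W[\rho>e^n,\ U_n\ge1\,|\,\mathcal W_s]}{\pi(e^n)}>0.$$

**Proof.** Let $\bar c_k:=\max_{[k,k+1]}g$. This sequence has finite variation and a limit $c$. The contraction $\tilde J_k:=e^{\beta(\bar c_k)}J_{\bar c_k}$ fixes $f_{\bar c_k}$. Telescoping and Lemma 6 give

$$\sup_{n>m}\|\tilde J_{n-1}\cdots\tilde J_mf_c-f_c\|\le3\sum_{k\ge m}\|f_{\bar c_{k+1}}-f_{\bar c_k}\|\longrightarrow0\qquad\text{as }m\to\infty.$$

Put $\delta:=(f_c,I_{[1,\infty)})>0$. Choose a compact interval $\Lambda\subset(c,\infty)$ with $\|f_c-f_cI_\Lambda\|\le\delta/3$. Then choose $m$ so large that $e^m>s$, $\bar c_m<\min\Lambda$, and the above supremum is at most $\delta/3$. By self-adjointness,

$$\big(f_cI_\Lambda,\ \tilde J_m\cdots\tilde J_{n-1}I_{[1,\infty)}\big)\ge\delta/3\qquad\text{for all }n>m.\tag{4.4}$$

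On $\{\rho>s\}$, consider the Brownian bridge from $(s,W_s)$ to a point of $\{e^m\}\times(-e^{m/2}\Lambda)$. Both ends lie strictly below the continuous curve $a-\phi$. So the bridge stays below the curve with positive probability, and this probability is smallest for the highest endpoint. Hence the measure $\mathbb W[\rho>e^m,U_m\in\cdot\,|\mathcal W_s]$ dominates a positive multiple of $I_\Lambda\,d\gamma$, and thus of $f_cI_\Lambda\,d\gamma$.

If $\rho>e^m$ and $U>\bar c_k$ on $[k,k+1]$ for $m\le k<n$, then $\rho>e^n$ by (4.1). The Markov property and (4.4) therefore bound the numerator from below by a positive multiple of $\exp(-\sum_{k=m}^{n-1}\beta(\bar c_k))$. This is comparable to $\pi(e^n)$, as in Lemma 7. **q.e.d.**

Suppose $\tau$ is a finite stopping time with $W^\tau\le y$. Letting $t\to\infty$ in $y=E[y-W_{\tau\wedge t}]$ shows that $W_\tau$ is integrable and

$$E[W_\tau]=\lim_{t\to\infty}E[y-W_t;\,\tau>t]\ge0.\tag{4.5}$$

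**Lemma 9.** *Assume $\int_1^\infty\phi(t)t^{-3/2}dt=\infty$. Let $N$ be a continuous local martingale with $N_0=0$, $N\le y$ for some constant $y>0$, and $E[\phi(\langle N\rangle_T)]<\infty$. Then $E[N_T]=0$.*

**Proof.** By the Dambis-Dubins-Schwarz theorem, $N_T=W_\tau$ with $\tau=\langle N\rangle_T$ and $W^\tau\le y$. Comparing $\tau$ with the hitting time of $2y$ gives $E[\tau\wedge t]\le C\sqrt t$. So for $t\ge1$,

$$E[y-W_t;\tau>t]^2\le P[\tau>t]\,\big(y^2+E[\tau\wedge t]\big)\le C\sqrt t\,P[\tau>t].$$

If $E[W_\tau]>0$, then (4.5) gives $\liminf_t\sqrt t\,P[\tau>t]>0$. Integration by parts then yields $E[\phi(\tau)]=\infty$, a contradiction. **q.e.d.**

### 4.2. Proof of Theorems 3 and 4

Assume (0.3) and call the expectation there $C_0$. For every stopping time $S$,

$$E_{\widehat P}\big[e^{N_S+\phi(K_S)}\big]=E\big[e^{K_S/2+\phi(K_S)}\big]\le C_0.$$

Stopping when $N+\phi(K)$ reaches $y$ gives

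$$\widehat P\Big[\sup_{t\le T}\big(N_t+\phi(K_t)\big)\ge y\Big]\le C_0e^{-y}.\tag{4.6}$$

Under each $Q\in\mathbb P_a$, the process $N$ is a continuous local martingale with $\langle N\rangle=K$. By the Dambis-Dubins-Schwarz theorem under $\widehat P$, we can write $N=W_K$ on an extended space, where $K_T$ is a stopping time of a filtration in which $W$ is a Brownian motion. Lemma 7 yields

$$\widehat P[K_T\ge t]\le C\pi(t)\qquad\text{for }t\ge1.\tag{4.7}$$

**Proof of Theorem 4 a).** By (4.6), $\sup_tN_t\in L^1(\widehat P)$, so $N$ is a $\widehat P$-submartingale. Since $d\widehat P/dP_B=ze^{-N_T}$,

$$H(\widehat P|P_B)=\log z-E_{\widehat P}[N_T]\le\log z.\tag{4.8}$$

Let $Q\in\mathbb P_f(P_B)$. By (0.3), $e^{\phi(K_T)}\in L^1(P_B)$, and so $E_Q[\phi(K_T)]<\infty$ by (1.4). For $y>0$, put $S:=\inf\{t\mid N_t=y\}\wedge T$. Lemma 9 gives $E_Q[N_S]=0$. Using (1.4) again,

$$H(Q|P_B)\ge-\log E_{P_B}[e^{-N_S}]\ge-\log(z^{-1}+e^{-y}).$$

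Letting $y\to\infty$ shows that $H(Q|P_B)\ge\log z$. Together with (4.8), this proves $\widehat P=Q^{E,B}$ and $E_{\widehat P}[N_T]=0$. So $N$ is a $\widehat P$-martingale and $\lambda\in\Theta_1$.

The identity $u_1=u_3=\log z-H(Q^{E,B}|P_B)$ was proved using only $\mathbb P_f(P_B)\cap\mathbb P_e\ne\emptyset$. It gives $u_1=u_3=0$. Since $E[e^{B-N_T}]=E[\widehat Z_T]=1$, the strategy $\lambda$ is optimal. **q.e.d.**

**Proof of Theorem 3 a).** By (4.7), $E_{\widehat P}[K_T]<\infty$. So $N$ is a square-integrable $\widehat P$-martingale, and

$$H(\widehat P|P)=E_{\widehat P}[\tfrac12K_T-N_T]=E_{\widehat P}[B]<\infty.$$

Thus (1.2) holds and $v\ge0$. By (4.2), Theorem 4 a) applies and gives $u_3=0$. Theorem 1 now yields $0\le v=u_2\le u_1=u_3=0$. **q.e.d.**

**Proof of Theorems 3 b) and 4 b).** In both cases $\int_1^\infty\pi(t)\,dt=\infty$, by (4.2). We use the construction of section 3 with $\rho$ from (4.3).

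1) By Lemma 8, $E_{\mathbb W}[\rho|\mathcal W_j]=\infty$ on $\{\rho>j\}$ for all integers $j\ge0$. Given $\sigma_k$ and $h_k$, we can therefore let $\sigma_{k+1}$ be the least integer $n>\sigma_k$ with

$$E_{\mathbb W}\big[(\rho\wedge n-\sigma_k)^+\,\big|\,\mathcal W_{\sigma_k}\big]\ge h_k.$$

This is $\mathcal W_{\sigma_k}$-measurable, hence a stopping time. Condition (3.1) holds because $\rho$ is conditionally unbounded on $A_k$. Put

$$\kappa_k:=E_{\mathbb W}[\rho\wedge\sigma_{k+1}-\rho\wedge\sigma_k|\mathcal W_{\sigma_k}],$$

so that $h_k\le\kappa_k\le\sigma_{k+1}-\sigma_k$. Since $\tau=\sum_k(\rho\wedge\sigma_{k+1}-\rho\wedge\sigma_k)I_{\{\tau>\sigma_k\}}$, Lemma 5 b) gives

$$E_Q[\tau]=\sum_{k\ge0}E_Q[\kappa_k;\,\tau>\sigma_k]\qquad\text{for all }Q\in\mathbb P_a.\tag{4.9}$$

2) Since $W^\tau\le a$, we can define $P$ by $dP/dQ^*:=\exp(W_\tau-\tau/2)$. By Girsanov's theorem,

$$\lambda=1,\qquad K_T=\tau,\qquad N=X,\qquad\widehat P=Q^*.$$

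Condition (0.3) holds because $E[e^{\tau/2+\phi(\tau)}]=E_{Q^*}[e^{W_\tau+\phi(\tau)}]\le e^a$. The measure $Q^\circ$ from Lemma 5 d) has $E_{Q^\circ}[\tau]<\infty$ by (4.9). Hence $E_{Q^\circ}[W_\tau]=0$ and

$$H(Q^\circ|P)=H(Q^\circ|Q^*)+\tfrac12E_{Q^\circ}[\tau]<\infty.$$

This proves (1.2).

3) For $\vartheta\in\Theta_3$, Jensen's inequality gives

$$E[e^{B-G_T(\vartheta)}]=E_{Q^*}[e^{W_\tau-G_T(\vartheta)}]\ge\exp\big(E_{Q^*}[W_\tau]\big).$$

With (4.5), we obtain

$$u_1=u_3\ge E_{Q^*}[W_\tau]\ge0.\tag{4.10}$$

Every $Q\in\mathbb P_f(P)$ has $E_Q[\tau]=2E_Q[B]<\infty$. By (4.9) and Lemma 5 c), $Y^\tau$ is a martingale under all these $Q$. For $G:=L(1-Y^\tau)$, Lemma 5 a) gives

$$E[e^{B-G_T}]=e^{-L}E_{Q^*}[e^{W_\tau+LY_\tau}]\le2e^{a-L}.$$

So $v=u_2\le a+\log2-L$. Moreover, $E_{Q^*}[Y_\tau]\le L^{-1}\log2<1$ by Lemma 5 a) and Jensen's inequality, and therefore $\widehat P\notin\mathbb P_f(P)$. Taking $L$ large proves Theorem 3 b).

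4) Now let $\int_1^\infty\phi(t)t^{-3/2}dt<\infty$. By (4.5), Lemma 8 and (4.2),

$$E_{\mathbb W}[W_\rho]\ge\liminf_{n\to\infty}e^{n/2}\,\mathbb W[\rho>e^n,U_n\ge1]>0.$$

We have $Q^*[\nu=k|W]\le2^{-k}e^{-L}I_{A_k}$ and $W_\rho\le a$. Applying (4.5) to $\rho\wedge\sigma_k$ also gives $E_{\mathbb W}[W_{\rho\wedge\sigma_k}^-]\le a$. Hence

$$E_{Q^*}[W_\tau]=E_{\mathbb W}[W_\rho]-E_{Q^*}[W_\rho;\nu<\infty]+\sum_{k\ge1}E_{Q^*}[W_{\sigma_k};\nu=k]\ge E_{\mathbb W}[W_\rho]-2ae^{-L},$$

which is positive for large $L$. Then (4.10) gives $u_1>0=\log E[e^{B-N_T}]$, so $\lambda\notin\Theta_1$.

If $\widehat P$ were $Q^{E,B}$, then (A) would show that $\log(d\widehat P/dP_B)=\log z-W_\tau$ has the same expectation under $\widehat P$ and $Q^\circ$. This contradicts $E_{Q^\circ}[W_\tau]=0<E_{\widehat P}[W_\tau]$. **q.e.d.**

### 4.3. Explicit thresholds

For $\phi(t)=c\sqrt t$ with $c\ge0$, we have $\pi(t)=t^{-\beta(c)}$. By Lemma 6, this is integrable exactly when $c>1$.

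At $c=1$, the function $f_1$ is proportional to $x^2-1$ on $(1,\infty)$, and

$$\int_1^\infty x(x^2-1)^2e^{-x^2/2}dx=\frac8{\sqrt e},\qquad\int_1^\infty(x^2-1)^2e^{-x^2/2}dx=\frac2{\sqrt e}+2\int_1^\infty e^{-x^2/2}dx.$$

Therefore

$$b^*:=\frac1{\beta'(1)}=1+\sqrt e\int_1^\infty e^{-x^2/2}dx\approx1.656.$$

For $\phi(t)=\sqrt t\,(1+b/\log t)$, a Taylor expansion of $\beta$ at $1$ shows that $\pi(t)$ is comparable to $t^{-1}(\log t)^{-b/b^*}$ for large $t$. The table records what (0.3) guarantees in all continuous markets satisfying (1.2).

| $\phi(t)$ for large $t$ | $\widehat P=Q^{E,B}$ | $H(\widehat P\vert P)<\infty$ and $u_3=v$ |
|---|---|---|
| $0$ (Novikov's condition) | no | no |
| $\sqrt t/(\log t)^b$, $b>0$ | iff $b\le1$ | no |
| $c\sqrt t$, $c>0$ | yes | iff $c>1$ |
| $\sqrt t\,(1+b/\log t)$ | yes | iff $b>b^*$ |

The tail estimate (4.7) also gives a statement that does not mention markets.

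**Corollary 10.** *Let $\phi$ be regular and $p>0$. The implication*

$$E\big[e^{\frac12\langle M\rangle_T+\phi(\langle M\rangle_T)}\big]<\infty\quad\Longrightarrow\quad E\big[\mathcal E(M)_T\,\big(\log^+\mathcal E(M)_T\big)^p\big]<\infty$$

*holds for all continuous local martingales $M$ null at $0$ if and only if $\int_1^\infty t^{p-1}\pi(t)\,dt<\infty$.*

**Proof.** Take $X:=\langle M\rangle-M$, so that $\widehat Z=\mathcal E(M)$ and $K=\langle M\rangle$. The expectation on the right is $E_{\widehat P}[((\frac12K_T-N_T)^+)^p]$. If the integral converges, (4.7) gives $K_T\in L^p(\widehat P)$. The Burkholder-Davis-Gundy inequality then gives $N_T\in L^{2p}(\widehat P)$, and the expectation is finite.

If the integral diverges, take $\rho$ from (4.3), $dP/d\mathbb W:=\exp(W_\rho-\rho/2)$ and $M_t:=t\wedge\rho-W_{t\wedge\rho}$. The expectation on the left is $e^a$, and $\widehat P=\mathbb W$. But $\log\mathcal E(M)_T\ge\rho/2-a$, and $E_{\mathbb W}[\rho^p]=\infty$ by Lemma 8. **q.e.d.**

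For $p=1$, the conclusion is equivalent to $\mathcal E(M)\in\mathcal H^1$; see the proof of Theorem 1.9 in Kazamaki (1994).
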